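\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Critical speed and critical time step for Cucker-Smale flocking with alternating leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ discrete-time Cucker-Smale agents under rooted leadership with alternating leaders. We ask how large the initial velocity spread and the time step $h$ can be if flocking is to occur for every switching signal. The conditional theorem of Li and Ha requires $h<1/(N+1)$ and initial velocities below $h^{(N-1)^2-1}$. For $h\le 1/N$, decay exponent $\beta>1/2$, and relative initial positions of bounded Euclidean norm, we prove that the critical spread has exact order $1/(N-1)!$ as $N\to\infty$. The underlying sufficient condition holds for all $\beta>0$ and all initial positions, and it involves the communication weights only through their products along paths. For $N\ge4$ we also show that $1/(N-2)$ is the sharp bound on the time step. Below it, sufficiently slow flocks always align. For $1/(N-2)<h<2/3$, alternating leaders can keep an arbitrarily slow and tight flock from aligning.
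\end{abstract}

\begin{IEEEkeywords}
Cucker-Smale model, alternating leaders, rooted leadership, critical speed, time step
\end{IEEEkeywords}

\section{Introduction}
This paper is concerned with the initial speeds and time steps for which a Cucker-Smale (C-S) flock aligns no matter how its leaders alternate. In the discrete C-S model \cite{CS} on switching digraphs, the positions and velocities $x_i,v_i\in\mathbb R^d$ of $N$ agents evolve by
\begin{equation}\label{cs}
\begin{aligned}
x_i(t+1)&=x_i(t)+hv_i(t),\\
v_i(t+1)&=v_i(t)+h\sum_{j\ne i}a_{ij}(t)\,[v_j(t)-v_i(t)],\\
a_{ij}(t)&=\chi^{\sigma(t)}_{ij}\,\psi(|x_i(t)-x_j(t)|),\qquad \psi(r)=(1+r^2)^{-\beta}.
\end{aligned}
\end{equation}
Here $h>0$, $\beta\ge0$, and $\chi^{\sigma(t)}$ is the adjacency matrix of the digraph selected by a switching signal $\sigma$. A solution \emph{flocks} if its position diameter $D_x(t)$ stays bounded and its velocity diameter $D_v(t)$ tends to zero.

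For all-to-all coupling, $\beta=1/2$ separates unconditional from conditional flocking \cite{CS,HL}. Leadership was introduced by Shen \cite{Sh} and extended to rooted digraphs by Li and Xue \cite{LX}. Li and Ha \cite{LH} then allowed the leader to change at every step. Using the consensus estimates of \cite{CMA}, they proved flocking for $h<1/(N+1)$, unconditionally if $2\beta(N-1)^2<1$ and for small velocities otherwise. For fixed $\beta>0$, every large flock falls under the second case, and there their hypothesis forces $|v(0)|<h^{(N-1)^2-1}$.

Cucker and Dong \cite{CD} reduced the exponent $(N-1)^2$ to $N-1$. Related results cover random switching \cite{DHJK} and decaying excitation \cite{CCP}. The standard estimate for $N-1$ consecutive rooted digraphs (see \cite[Lemmas 2.2 and 4.1]{DHJK}) contains the factor $(hR)^{N-1}$, where $R$ bounds all positive weights from below. For $h\le1/N$ this factor is exponentially smaller than $1/(N-1)!$, and it counts the weakest link $N-1$ times. For linear consensus, exponentially slow examples appear in \cite{CSM}, and tight rates under a fixed depth structure appear in \cite{AB}. To our knowledge, neither the order of the admissible speed nor the largest admissible step in \cite{LH} has been determined.

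In this paper we address both questions. Let $U_c(x^0)$ be the supremum of the $U\ge0$ such that every solution with $x(0)=x^0$ and $D_v(0)\le U$ flocks, for every signal under rooted leadership. We call it the \emph{critical speed}. Suppose that $\beta>1/2$, $h\le1/N$ and $\sum_i|x_i^0-x_N^0|^2\le B^2$. We prove that, for all large $N$,
\[
\frac{c}{(N-1)!}\le U_c(x^0)\le\frac{C}{(N-1)!},
\]
where $c,C>0$ depend only on $\beta,B,d$. The lower bound holds for every $\beta>0$. For $N\ge4$ and every $\beta\ge0$, we also prove that $U_c$ is positive everywhere if $h<1/(N-2)$, and that $U_c(0)=0$ if $1/(N-2)<h<2/3$.

The main difficulty is the lower bound. A uniform estimate $\psi\ge R$ gives up the factor $R^{N-1}$, which tends to zero exponentially as soon as one agent strays to unit distance. We need two finer facts: a straying agent weakens only a bounded number of relevant links, and the displacement summed over all agents stays small. We obtain both from a weighted sum of logarithms of the sorted distances to the nearer extreme velocity. Linear functionals of sorted states are familiar from \cite{HT}. The logarithms make the weights along a path multiply, and the use of the nearer extreme lets the leader change sides. The result is then combined with the self-bounding argument of \cite{CS}.

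Section II describes the model and gives a consensus estimate for large steps. Section III proves the sufficient conditions. Section IV constructs the examples that show their sharpness, and Section V concludes.

{\bf Notation:} We write $n=N-1$, $|\cdot|$ for the Euclidean norm, $\bar v$ for the mean of the $v_i$, and $|\hat x|^2=\sum_i|x_i-x_N|^2$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$. For $w\in\mathbb R^N$ we set
\[
m=\min_iw_i,\quad M=\max_iw_i,\quad V=M-m,\quad \Omega=\sum_i|w_i-\bar w|\ge V .
\]
A prime on a time-dependent quantity denotes its value at the next step.

\section{Preliminaries}
\subsection{Flocks with alternating leaders}
We write $j\to i$, and call $j$ a neighbor of $i$, when $\chi_{ij}=1$. Paths have no repeated vertices.

\begin{definition}[\cite{LX,LH}]
A digraph is under \emph{rooted leadership} if some vertex, the leader, has no neighbors and has a directed path to every other vertex. The leaders of a sequence of such digraphs \emph{alternate} if they are not all the same.
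\end{definition}

All digraphs below are under rooted leadership. Our sufficient conditions hold whether or not the leaders alternate. In our non-flocking solutions the leader changes infinitely often.

For a unit vector $e\in\mathbb R^d$, the components $w_i=e\cdot v_i$ satisfy
\begin{equation}\label{lin}
w'=Fw,\qquad F_{ij}=ha_{ij}\ (j\ne i),\qquad F_{ii}=1-h\sum_{j\ne i}a_{ij}.
\end{equation}
When we study \eqref{lin} on its own, the weights of the arcs are arbitrary numbers in $(0,1]$. If $h\le1/N$, then $F$ is stochastic and $F_{ii}\ge h$, so $m$ is nondecreasing and $M$ is nonincreasing. We will also use
\begin{equation}\label{psi}
|\log\psi(r)-\log\psi(s)|\le\beta|r-s|,\qquad \psi(r)\ge e^{-\beta r^2}.
\end{equation}

\subsection{Consensus estimates}
For $h>1/(N-1)$ the matrix $F$ may have negative entries. The next result covers this range.

\begin{proposition}\label{large}
Let $N\ge4$ and $\kappa:=1-h(N-2)>0$. Suppose that all arcs have weights in $[R,1]$, and put $\epsilon=\min\{\kappa,hR\}$. Then $V$ is nonincreasing along \eqref{lin}, and $V(t+N)\le(1-\epsilon^N)V(t)$.
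\end{proposition}

\pf Note that $h<1/2$. Put $o_{ij}=\sum_k\min\{F_{ik},F_{jk}\}$. After we subtract their entrywise minimum, rows $i$ and $j$ are nonnegative with sum $1-o_{ij}$. This gives the classical bound $w_i'-w_j'\le(1-o_{ij})V$ (cf.\ \cite{Se}).

Call row $i$ \emph{full} if $i$ has $N-1$ neighbors. Every other row is nonnegative, with diagonal entry at least $\kappa$. We claim that $o_{ij}\ge\epsilon$ if $i\ne j$ and one of the two rows is full.
\begin{itemize}
\item If both rows are nonnegative and row $i$ is full, then $o_{ij}\ge\min\{hR,1-F_{ji}\}=hR$.
\item If $F_{ii}=-\nu<0$ and row $j$ is nonnegative, then $\kappa+\nu\le F_{ik}\le h$ for all $k\ne i$. Hence $o_{ij}\ge-\nu+\min\{\kappa+\nu,1-h\}=\kappa$.
\item If both diagonal entries are negative, we use $\min\{F_{ik},F_{jk}\}\ge F_{ik}+F_{jk}-h$ for $k\ne i,j$. This gives $o_{ij}\ge2-Nh\ge2\kappa$.
\end{itemize}
The claim follows. In particular, $V$ is nonincreasing.

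Normalize $V(t)=1$. For $s\ge1$, let $\mathcal P_s$ be the set of pairs $(i,j)$ with $w_i-w_j>1-\epsilon^s$ at time $t+s$. Let $A_s$ and $B_s$ be the sets of their first and second entries. These sets are disjoint because $\epsilon<1/2$.

If $(i,j)\in\mathcal P_{s+1}$, neither row is full at time $t+s$. Let $k$ be $i$ or a neighbor of $i$, and let $l$ be $j$ or a neighbor of $j$. Then $F_{ik},F_{jl}\ge\epsilon$, so
\[
w_i'-w_j'\le\epsilon(w_k-w_l)+1-\epsilon,
\]
and therefore $(k,l)\in\mathcal P_s$. Thus $A_s$ contains $A_{s+1}$ and its neighbors, and likewise for $B_s$. If $A_{s+1}$ and $B_{s+1}$ are nonempty, one of them misses the leader and so has a neighbor outside itself. Hence $|A_s|+|B_s|$ decreases strictly until it vanishes. Since $|A_1|+|B_1|\le N$, the set $\mathcal P_N$ is empty.\eop

\section{Flocking analysis}
In the first two subsections we assume $N\ge3$ and $h\le1/N$, and we consider a solution of \eqref{lin} with $V(0)>0$.

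\subsection{Folded velocities and a logarithmic functional}
Let $y_i=\min\{w_i-m,M-w_i\}$. At a time when $V>0$, we relabel the agents $0,1,\dots,n$ so that
\[
w_0=M,\qquad w_1=m,\qquad 0=y_0=y_1\le y_2\le\dots\le y_n\le V/2 .
\]
When $V=0$ the labels are arbitrary. We record the recent decrease of $V$ in the variable
\begin{equation}\label{L}
L(0)=V(0),\qquad L'=(1-h)L+V-V'>0,
\end{equation}
and define
\[
z_k=y_k+L\quad(1\le k\le n),\qquad \cH=\sum_{k=1}^n\frac1k\log z_k .
\]
Note that $z_1=L$, and that $\cH$ is unchanged when $w$ is replaced by $-w$.

\begin{lemma}\label{fold}
Let $V>0$ and $1\le k\le n$. Put $\tilde y_k=\min\{w_k'-m,M-w_k'\}$ and $b_k=\sum_{l=1}^{k-1}(y_k-y_l)$. Then $\tilde y_k\ge y_k-hb_k$. If moreover $w_k\le m+V/2$ and $w_j-w_k\ge\Delta$, where $0\le\Delta\le V/2-y_k$ and $j\to k$, then
\[
\tilde y_k\ge y_k-hb_k+ha_{kj}\Delta .
\]
\end{lemma}

\pf We have $b_k=\sum_{l\ne0}(y_k-y_l)_+=\sum_{l\ne1}(y_k-y_l)_+$. By symmetry we may assume $w_k\le m+V/2$. For the first assertion, take $\Delta=0$ below.

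Every agent $l$ with $w_l<w_k$ satisfies $w_k-w_l=y_k-y_l$, and agent $0$ is not among them. Hence $w_k'-m\ge y_k-hb_k+ha_{kj}\Delta$. Next, we have $M-w_l\ge y_l$ for all $l$, $M-w_1\ge y_k$, and $F_{kk}\ge h$. Therefore
\[
M-w_k'-y_k=\sum_lF_{kl}(M-w_l-y_k)\ge h(V-2y_k)-hb_k\ge h\Delta-hb_k .
\]
\eop

\subsection{Basic estimates}
We say that $\Pi\in(0,1]$ is a \emph{path bound} at time $t$ if the product of the weights along every directed path at that time is at least $\Pi$.

\begin{proposition}\label{growth}
At any time when $V>0$ and $\Pi$ is a path bound,
\[
\cH'-\cH\ge h\Big(\log\frac{\Pi V}{n!\,L}+\frac{\Omega}{2V}-35\Big).
\]
\end{proposition}

\pf Replacing $w$ by $-w$ if necessary, we may assume that the leader has value at least $m+V/2$. Fix $\tau\in(0,V/2]$ and put
\[
S=\{i:w_i-m<\tau\},\qquad \nu(\tau)=N-|S| .
\]
The set $S$ contains agent $1$, and it contains neither agent $0$ nor the leader. On $S$ we have $y_i=w_i-m$.

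\emph{Step 1: a chain of arcs.} Follow a path from the leader to agent $1$ backwards until it first leaves $S$. This gives
\[
1=p_0\leftarrow p_1\leftarrow\dots\leftarrow p_q,\qquad p_0,\dots,p_{q-1}\in S,\quad p_q\notin S .
\]
Call $p_s$, with $s<q$, a \emph{head} if its label is smaller than those of $p_{s+1},\dots,p_{q-1}$. Both $p_0$ and $p_{q-1}$ are heads. In their order along the path, the heads are $1=i_1<i_2<\dots<i_r$, where $r\le|S|$.

Let $\alpha_b$ be the weight of the path arc into $i_b$. Put $\zeta_b=z_{i_{b+1}}$ for $b<r$, and $\zeta_r=\tau+L$. For $b<r$, the tail of this arc lies in $S$ and has label at least $i_{b+1}$. For $b=r$, it lies outside $S$. In both cases Lemma \ref{fold} applies to $i_b$ with $\Delta=\zeta_b-z_{i_b}$. Moreover,
\begin{equation}\label{tel}
\prod_{b=1}^r\frac{\alpha_b\zeta_b}{z_{i_b}}\ge\frac{\Pi\tau}{L}.
\end{equation}
We divide $\{1,\dots,n\}$ into $r$ consecutive blocks, the $b$-th of which starts at $i_b$.

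\emph{Step 2: the new values.} Put $\varphi_k=(1-h)L+y_k-hb_k$ and $\theta_k=1-h(k-1)$. Then
\begin{equation}\label{phi}
\begin{gathered}
\varphi_1=(1-h)z_1,\qquad \varphi_k\ge\theta_kz_k\quad(k\ge2),\\
\varphi_{k+1}-\varphi_k=(1-hk)(z_{k+1}-z_k)\ge h(z_{k+1}-z_k).
\end{gathered}
\end{equation}
Each extreme moves by at most $V-V'$. So by \eqref{L}, the new value of $y+L$ for agent $k$ is at least $\tilde y_k+(1-h)L$. By Lemma \ref{fold} it is at least $\varphi_k$, and for $k=i_b$ it is at least $\varphi_k+\delta_b$, where
\[
\delta_b=h\alpha_b(\zeta_b-z_{i_b}).
\]
The list $(z_1',\dots,z_n')$ arises from all $N$ new values by discarding a smallest one. It therefore dominates the increasing rearrangement of these $n$ lower bounds. By \eqref{phi}, $\varphi_{i_b}+\delta_b\le\varphi_{i_{b+1}}$ for $b<r$. Hence the rearrangement can be made within each block.

\emph{Step 3: one block.} Consider a block $\{i,\dots,j\}$ with data $\alpha,\zeta,\delta$. Raising $\varphi_i$ by $\delta$ lowers no order statistic of the block, and it increases the sum of the logarithms by $\log(1+\delta/\varphi_i)$. The coefficients $1/k$ in the block are at least $1/j$. So the block contributes to $\cH'-\cH$ at least
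\[
\sum_{k=i+1}^j\frac1k\log\frac{\varphi_k}{z_k}+\Big(\frac1i-\frac1j\Big)\log\frac{\varphi_i}{z_i}+\frac1j\log\frac{\varphi_i+\delta}{z_i}.
\]
We replace each $\varphi_k$ by $\theta_kz_k$. By \eqref{phi} this is allowed, at the cost of one additive term $\log(1-h)\ge-2h$ in the first block. Since $\theta_k$ decreases in $k$, the first two terms are then at least $\sum_{k=i}^{j-1}\frac1k\log(1-hk)$. For the third, the weighted arithmetic-geometric mean inequality gives
\[
\theta_i+\frac{\delta}{z_i}\ge 1-hj+h\frac{\alpha\zeta}{z_i}\ge\Big(\frac{\alpha\zeta}{jz_i}\Big)^{hj}.
\]
Apart from the term $-2h$, the contribution of the block is thus at least
\begin{equation}\label{block}
h\Big(\log\frac{\alpha\zeta}{z_i}-\sum_{k=i}^j\log k+\sum_{k=i}^{j-1}\gamma_k\Big),\qquad
\gamma_k:=\log k+\frac{\log(1-hk)}{hk}.
\end{equation}

\emph{Step 4: summation.} For $0<u<1$ we have $u^{-1}\log(1-u)\ge\log(1-u)-1$. Hence
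\[
\gamma_k\ge\log\frac{k(N-k)}{N}-1\ge1-\log_+\frac{2e^2}{\min\{k,N-k\}} .
\]
Since $\sum_{l\ge1}\log_+(A/l)\le A$, the $\log_+$ terms add up to at most $4e^2<30$. The blocks together contain $n-r\ge\nu(\tau)-1$ terms $\gamma_k$. From \eqref{tel} and \eqref{block} we obtain
\[
\cH'-\cH\ge h\Big(\log\frac{\Pi\tau}{n!\,L}+\nu(\tau)-33\Big).
\]
Finally, we average over $\tau\in(0,V/2]$. The mean of $\log\tau$ exceeds $\log V-2$, and the mean of $\nu(\tau)$ is
\[
\frac2V\sum_i\min\{w_i-m,V/2\}\ge\frac1V\sum_i(w_i-m)\ge\frac{\Omega}{2V}.
\]
\eop

\begin{proposition}\label{total}
If $\Pi$ is a path bound at all times $t<T$, then
\[
h\sum_{t<T}\Omega(t)\le C_0\,\frac{n!}{\Pi}\,V(0),\qquad C_0=e^{37}.
\]
\end{proposition}

\pf Normalize $V(0)=1$. We may assume $V(t)>0$ for $t<T$, since $\Omega$ remains zero once $V$ vanishes. We multiply Proposition \ref{growth} by $V$ and use $V\log(V/A)\ge-A$ to find
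\begin{equation}\label{one}
\frac h2\,\Omega\le V(\cH'-\cH)+e^{35}\,\frac{n!}{\Pi}\,hL .
\end{equation}
By \eqref{L}, $L'+V'=L+V-hL$. Hence $h\sum_tL(t)\le2$ and $z_k\le2$ at all times. It follows that $G:=n-\cH\ge0$. Also $G(0)\le n$, because $z_k(0)\ge1$. As $V$ is nonincreasing,
\[
V(\cH'-\cH)=VG-VG'\le VG-V'G' .
\]
These terms therefore sum to at most $n$. Summing \eqref{one} gives the bound $2n+4e^{35}n!/\Pi\le C_0\,n!/\Pi$.\eop

\subsection{Flocking behavior}
For a configuration $x$, define
\[
\Pi(x)=\min_{\pi}\prod_{k=1}^{N-1}\psi\big(|x_{\pi(k)}-x_{\pi(k+1)}|\big),
\]
where $\pi$ runs over all orderings of the agents. Every path extends to an ordering, so $\Pi(x(t))$ is a path bound for \eqref{cs}. Each agent occurs in at most two factors, so \eqref{psi} gives
\begin{equation}\label{Pi}
\Pi(x)\ge e^{-4\beta|\hat x|^2}.
\end{equation}
For example, if one agent is at distance $D$ from a point occupied by all the others, then $\Pi(x)=\psi(D)^2$ for every $N\ge3$.

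\begin{theorem}\label{suff}
Let \eqref{cs} be under rooted leadership at every time, and assume one of the following.
\begin{enumerate}
\item $N\ge3$, $h\le1/N$, $\beta>0$, and, with the absolute constant $c_0=e^{-39}$,
\[
D_v(0)\le\frac{c_0}{\beta d}\,\frac{\Pi(x(0))}{(N-1)!}.
\]
\item $N\ge4$, $h<1/(N-2)$, $\beta\ge0$, and for some $b>0$,
\[
D_v(0)\le\frac{b}{hN}\min\big\{1-h(N-2),\ h\psi(D_x(0)+b)\big\}^N .
\]
If $2\beta N<1$, such a $b$ exists for all initial data.
\end{enumerate}
Then the solution flocks, and $D_v(t)$ tends to zero exponentially.
\end{theorem}

\pf (1) Put $E(T)=h\sum_{t<T}\sum_i|v_i(t)-\bar v(t)|$. Along any ordering, the distances between consecutive agents change by at most $2E(T)$ in total up to time $T$. By \eqref{psi},
\[
\Pi(x(T))\ge\Pi(x(0))\,e^{-2\beta E(T)} .
\]
Suppose that $E(t)\le1/(2\beta)$ for all $t<T$. Then $\Pi(x(0))/e$ is a path bound at these times. Applying Proposition \ref{total} to each coordinate gives
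\[
E(T)\le\frac{e\,C_0\,d\,n!}{\Pi(x(0))}\,D_v(0)\le\frac1{2\beta}.
\]
By induction this holds for every $T$, so $D_x$ is bounded.

The path bound now holds at all times, and we may restart Proposition \ref{total} at any time $s$. For each coordinate this gives
\[
hT\,V(s+T)\le h\sum_{t\ge s}V(t)\le KV(s),
\]
with $K$ independent of $s$. Thus $V$ halves within a fixed number of steps.

(2) Let $\epsilon$ denote the minimum in the hypothesis. As long as $D_x\le D_x(0)+b$, Proposition \ref{large} applies in every direction. It gives $h\sum_tD_v(t)\le hN\epsilon^{-N}D_v(0)\le b$. By induction the bound on $D_x$ persists, and the exponential decay follows. If $2\beta N<1$, then $b\epsilon^N\to\infty$ as $b\to\infty$.\eop

\section{Examples}
\subsection{Escape at factorially small speed}
We return to the labels $1,\dots,N$ and call $1,\dots,n$ the \emph{pack}. Let $\mathcal L$ be the digraph in which each $k\le n$ has the neighbors $1,\dots,k-1$ and $k+1$. Its leader is $N$. This ladder is a familiar example of slow mixing. Up to the arcs at its last vertex and the direction convention, it is the extremal digraph for the stationary-distribution problem in \cite{ACP}.

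With unit weights inside the pack, the probability vector $\pi_k=k/(k+1)!$ for $k<n$, $\pi_n=1/n!$, is stationary for the pack's internal interactions. Hence $\sum_{k\le n}\pi_kw_k$ changes by $ha_{nN}(w_N-w_n)/n!$ per step. Taking $a_{nN}=\Pi$ and $w(0)=e_N$ shows that Proposition \ref{total} is optimal up to the value of $C_0$.

For the nonlinear system we must also show that the pack holds together. Let $\mathcal L^*$ arise from $\mathcal L$ by deleting $2\to1$ and adding $n\to N$. Its leader is $1$.

\begin{theorem}\label{escape}
Let $\beta>1/2$ and $B\ge0$. There are constants $K$ and $N_0$, depending only on $\beta$ and $B$, with the following property. If $N\ge N_0$, $h\le1/N$ and $|\hat x^0|\le B$, then there is a solution of \eqref{cs} with $x(0)=x^0$ and $D_v(0)=2K/(N-1)!$ that does not flock. After relabeling, its signal uses only $\mathcal L$ and $\mathcal L^*$, and its leader changes infinitely often.
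\end{theorem}

\pf Constants $c,C>0$ below depend only on $\beta$ and $B$. Label the pack so that $r_k=|x_k^0-x_N^0|$ is nondecreasing, and put $r_{n+1}=r_n$. Then $r_k^2\le B^2/(N-k)$ for $k\le n$. Fix a unit vector $e$ and $0<U\le1$. Start with $v_N=Ue$ and the pack at rest. Then $v_i=w_ie$ with $0\le w_i\le U$ at all times.

\emph{Step 1: the signal.} We use $\mathcal L$ except at isolated times. The $j$-th use of $\mathcal L^*$ occurs at the first time, at least two steps after the previous use, at which
\begin{equation}\label{safe}
\max_{k\le n}w_k\le\tfrac58U\qquad\text{and}\qquad\psi(|x_N-x_n|)\le2^{-j-3}.
\end{equation}
These steps lower $w_N$ by at most $U/8$ in total, and after each of them the pack has velocities at most $3U/4$. Hence $w_N\ge7U/8$, and $w_N$ is always the largest velocity.

The quantity $e\cdot(x_N-x_n)$ is therefore nondecreasing, with increments $h(w_N-w_n)\le1$. Comparing a Riemann sum with its integral, and using $\beta>1/2$, we get
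\begin{equation}\label{J}
J:=h\sum_ta_{nN}(w_N-w_n)\le1+\int_{\mathbb R}\psi(|s|)\,ds<\infty .
\end{equation}

\emph{Step 2: inequalities for the pack.} Put $u_k=w_k-w_1$ and
\[
I_k=h\sum_{t<T}|u_k|,\qquad I_*=h\sum_{t<T}a_{12}|u_2|\le I_2,\qquad S_k=I_*+I_2+\dots+I_k .
\]
Distances within the pack change by at most $S_n$ up to time $T$. Suppose that they have changed by at most $s\le1/(100\beta)$ at all times $t<T$. By \eqref{psi}, every arc from the pack into $k\le n$ then has weight at least
\[
\rho_k=\exp(-\beta s-4\beta r_{k+1}^2)\ge c .
\]
For $2\le k\le n$ we have
\[
u_k'=u_k+h\sum_ja_{kj}(w_j-w_k)-ha_{12}u_2,\qquad u_k(0)=0 .
\]
We take absolute values and sum over $t<T$. For $k=2$ the last term is combined with $u_2$, and for $k=n$ the arc from $N$ is estimated by \eqref{J}. The result is
\begin{align}
2\rho_2I_2+I_*&\le I_3,\label{I2}\\
k\rho_kI_k&\le I_{k+1}+S_{k-1}\qquad(3\le k<n),\label{Ik}\\
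(n-1)\rho_nI_n&\le J+S_{n-1}.\label{In}
\end{align}

\emph{Step 3: factorial growth.} For large $N$ we have $\rho_k\ge0.98$ when $k\le N/2$, and $k\rho_k\ge3$ when $4\le k\le n$. From \eqref{I2} and $I_*\le I_2$ we get $S_2\le0.7I_3$. Then \eqref{Ik} gives $I_4\ge2.2I_3\ge S_3$. For $4\le k<n$, the inequality $S_{k-1}\le I_k$ implies
\[
I_{k+1}\ge(k\rho_k-1)I_k\ge2I_k\ge S_k .
\]
Thus $S_{k-1}\le I_k$ for $3\le k\le n$, and $I_{k+1}\ge\frac12k\rho_kI_k$ for $3\le k<n$. For $k\ge4$ it follows that $S_{k-1}\le2I_{k-1}\le CI_k/k$. Inserting this in \eqref{Ik} yields
\begin{equation}\label{ratio}
I_{k+1}\ge k\rho_k\max\{\tfrac12,\,1-Ck^{-2}\}\,I_k\qquad(3\le k<n).
\end{equation}

By \eqref{J} and \eqref{In}, $S_n\le2I_n\le C/n$. For large $N$ this is less than $1/(100\beta)$. By induction on $T$, the supposition of Step 2 therefore holds at all times, and we may take $s=C/n$. Then
\[
\prod_{k=3}^{n-1}\rho_k\ge\exp(-\beta ns-4\beta B^2)\ge c .
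\]
Multiplying the inequalities \eqref{ratio} and using $I_3\ge I_2$, we obtain $I_n\ge c\,(n-1)!\,I_2$. Consequently
\[
w_1(T)\le I_*\le I_2\le K/n!\qquad\text{for all }T,
\]
where $K$ depends only on $\beta$ and $B$.

Choose $U=2K/n!$, which is at most $1$ for large $N$. Then $w_N-w_1\ge3U/8$ at all times, so the solution does not flock. Finally, $u_k\to0$ for $k\le n$, $w_1\le U/2$, and $|x_N-x_n|\to\infty$. Hence \eqref{safe} is eventually met for every $j$.\eop

Combining Theorem \ref{suff}(1), \eqref{Pi} and Theorem \ref{escape} gives the order of the critical speed.

\begin{corollary}
Let $\beta>1/2$, $|\hat x^0|\le B$, $N\ge N_0(\beta,B)$ and $h\le1/N$. Then
\[
\frac{c_0\,e^{-4\beta B^2}}{\beta d}\le(N-1)!\;U_c(x^0)\le2K(\beta,B).
\]
\end{corollary}

\subsection{Failure of alignment above the critical step}
When $h(N-2)>1$, an agent that listens to $N-2$ nearby others can overshoot their velocity. Two agents can take turns absorbing the leader's influence and overshooting, which drives the other velocities away from the leader's. We use changes of leader to keep the flock tight enough for this to continue.

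\begin{theorem}\label{step}
Let $N\ge4$, $\beta\ge0$ and $1/(N-2)<h<2/3$. There is a constant $C=C(N,h)$ such that, for every sufficiently small $\eta>0$, system \eqref{cs} has a solution under rooted leadership with
\[
x(0)=0,\qquad D_v(0)\le C\eta,\qquad\sup_tD_x(t)\le C\eta,\qquad\limsup_{t\to\infty}D_v(t)>0 .
\]
Its leader changes infinitely often. In particular, $U_c(0)=0$.
\end{theorem}

\pf We work modulo constant vectors, representing each class by its element of mean zero. A \emph{word} is a finite sequence of digraphs. Its \emph{displacement} is $h\sum_tw(t)$, summed over the steps of the word. In Steps 1--3 all arcs have weight $1$.

\emph{Step 1: amplification.} Let $k$ be the least integer with $hk>1$. Then $2\le k\le N-2$ and $\varepsilon:=hk-1\in(0,h]$. Let $\mathcal K$ have the arcs
\[
1\to2,\qquad 2\to i\quad(i\ge3),\qquad i\to3\quad(4\le i\le k+2).
\]
Let $F$ be its matrix, and let $A$ be $F$ followed by the exchange of coordinates $2$ and $3$. Using $\mathcal K$ and then its copy with $2$ and $3$ exchanged produces $A^2$.

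Differences among $w_4,\dots,w_N$ are multiplied by $1-h$ under $A$. On the invariant subspace where they vanish, put $(p,q,r)=(w_1-w_2,w_3-w_2,w_4-w_2)$. There $A$ acts by
\[
(p,q,r)\mapsto(p+s,\ hp+s,\ (1-h)r+s),\qquad s=\varepsilon q-h(k-1)r .
\]
The characteristic polynomial of this map is
\[
\lambda^3-\lambda^2+\varepsilon(1-2h)\lambda-\varepsilon(1-h)^2 .
\]
Its value at $1$ is $-\varepsilon h^2$, so it has a root $\lambda>1$. The other two roots have sum $1-\lambda$ and product in $(0,1)$. They are either nonreal with modulus less than $1$, or negative with modulus less than $\lambda-1$. Hence $\lambda$ is a simple, strictly dominant eigenvalue of $A$.

Let $u$ and $f$ be right and left eigenvectors for $\lambda$ with $f(u)=1$. The coordinates of $u$ satisfy $(\lambda-1)p=s=(\lambda-1+h)r$. Here $s\ne0$, since otherwise $u=0$. Thus $u_1-u_4=p-r\ne0$. Also $f(e_1)\ne0$, because $e_1=(1,0,0)$ and its first two images span the invariant subspace. Define
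\[
\omega=u+\frac{h(I+F)u}{\lambda^2-1}.
\]
Then $\omega_1-\omega_4=\big(1+\frac h{\lambda-1}\big)(u_1-u_4)\ne0$, so $\omega$ is nonconstant.

\emph{Step 2: steering.} A star centered at any agent multiplies $w$ by $1-h$. For $i\ne j$, take the star centered at $i$ and add the arcs $j\to l$ for $l\ne i,j$. This digraph multiplies $w_i-w_j$ by $1-h$ and each $w_l-w_j$ by $1-2h$. Since $|1-2h|<1-h$, repeating it brings the direction of $w$ arbitrarily close to that of $(w_i-w_j)e_i$, provided $w_i\ne w_j$. In particular, it leads from near $\pm e_j$ to near $\mp e_i$. As $N\ge3$, every nonconstant $w$ can be brought arbitrarily close in direction to any prescribed $\pm e_i$.

\emph{Step 3: a useful word.} Let $w,\xi$ have mean zero, with $1\le|w|\le5$ and $|\xi|=1$. We claim that some word with a change of leader has a final state and a displacement $\Delta$ satisfying
\begin{equation}\label{word}
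1<|w_{\rm end}|<5,\qquad\xi\cdot\Delta<0 .
\end{equation}
Permute the roles in Step 1 so that the entries of $\omega$ and $\xi$ are oppositely ordered. Then $\xi\cdot\omega<0$ by Chebyshev's sum inequality. By Step 2 we can reach a state $w^*$ with $f(w^*)>0$. Next apply $A^{2j}$ for a large $j$. Finally, apply stars with changing centers until the norm first drops below $4$. It is then greater than $4/3$.

The displacement during the stars equals their initial state minus their final state. The total displacement is therefore
\[
\Delta=f(w^*)\lambda^{2j}\big(\omega+o(1)\big)\qquad(j\to\infty),
\]
and the claim follows.

\emph{Step 4: the nonlinear system.} The inequalities \eqref{word} are strict, and the set of pairs $(w,\xi)$ is compact. Hence there are finitely many words and constants $\gamma,\delta,\Lambda>0$ with the following property. For each pair, one of these words gives $1<|w_{\rm end}|<5$ and $\xi\cdot\Delta\le-\gamma$ for all choices of weights in $[1-\delta,1]$, and all its partial displacements have norm at most $\Lambda$.

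Fix a unit vector $e\in\mathbb R^d$. Write $x_i-\bar x=\eta X_ie$ and $v_i-\bar v=\eta w_ie$, starting from $x(0)=0$ and $|w(0)|=1$. At the start of each word, choose the word belonging to $w$ and $\xi=X/|X|$, with $\xi$ arbitrary if $X=0$. As long as the weights lie in $[1-\delta,1]$,
\[
|X+\Delta|^2\le|X|^2-2\gamma|X|+\Lambda^2 .
\]
So $|X|\le\Lambda^2/(2\gamma)+\Lambda$ at the start of each word, and $|X|\le\Lambda_1:=\Lambda^2/(2\gamma)+2\Lambda$ throughout it. If $\eta$ is so small that $\psi(2\eta\Lambda_1)\ge1-\delta$, the condition on the weights holds at all times by induction. Since $|w|>1$ at the end of every word, the velocities do not align.\eop

\section{Conclusion}
We examined how far two hypotheses in the flocking theorem of Li and Ha can be relaxed. For $\beta>1/2$, $h\le1/N$ and bounded $|\hat x(0)|$, the critical speed has exact order $1/(N-1)!$ as $N\to\infty$, uniformly in $h$. For $N\ge4$, small-velocity flocking extends to all $h<1/(N-2)$, and this bound cannot be increased.

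We have not optimized the constants, and for $0<\beta\le1/2$ we proved only the lower bound on the critical speed. The endpoint $h=1/(N-2)$, the range $h\ge2/3$, and the order of the critical speed for $1/N<h<1/(N-2)$ are not treated here.

\end{document}
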